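# A Short Proof of the Extended Cancel-and-Relax Theorem for Bilinear Functions over a Polytope and a Simplex

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the joint graph of finitely many bilinear functions $\mathbf y^\top A^k\mathbf x$, where $\mathbf x$ ranges over a nonempty polytope in the unit cube and $\mathbf y$ over the standard simplex. Davarnia, Richard, and Tawarmalani showed that its convex hull is described by the domain constraints and their extended cancel-and-relax inequalities. We give a short proof of this theorem in its full generality. Reading the relaxation step as a maximization over a box, we cut off any point of the domain outside the hull with one application of the separating hyperplane theorem. We then show that, among the most violated normalized aggregations, one whose weight vector has the largest norm obeys all the cancellation rules. The proof needs neither projection cones nor an analysis of linear programming bases.

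**Key words.** bilinear functions, convex hulls, aggregation, cancel-and-relax

**AMS subject classifications.** 90C26, 90C57

## 1. Introduction

Products of variables arise in models of pooling, complementarity, and network interdiction, and global optimization methods require convex relaxations of them. For one product over a box, the inequalities of McCormick [7] give the convex hull [1]. They are generally insufficient when the variables also satisfy side constraints.

In this paper, we revisit the main result of Davarnia, Richard, and Tawarmalani [5, Theorem 2.7], which treats several bilinear functions over the product of a polytope and a simplex. Their *extended cancel-and-relax* (EC&R) procedure adds weighted constraints so that sufficiently many bilinear terms cancel, and then replaces the other bilinear terms by linear bounds. The theorem asserts that the resulting inequalities and the domain constraints describe the convex hull in the original variables.

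The procedure extends one developed for complementarity constraints by Nguyen, Richard, and Tawarmalani [8]. The proof in [5] passes through six intermediate results. It locates the extreme points of the hull, writes a disjunctive formulation [2], computes its projection cone, and normalizes the relevant extreme rays. It then characterizes the bases of the resulting polyhedra and extracts necessary conditions for their nonsingularity. Khademnia and Davarnia [6] rely on this derivation when they adapt the procedure to network polytopes. Davarnia and Rahimian [4] also use a disjunctive formulation and its projection cone to derive a related procedure. We know of no proof of the theorem other than that of [5].

Our proof has two steps. First, at a fixed point, the relaxation step is a maximization over a box, so a violated aggregation follows from separating a compact convex set from an orthant. No multipliers for the relaxation step are introduced. Second, a most violated normalized aggregation of largest norm is determined, up to scale, by the constraints it uses and the terms it cancels. Each rule of the procedure follows from this property in a line or two. Beyond elementary linear algebra and compactness, we use only the separating hyperplane theorem.

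Several ingredients are classical. The substitution of variables for products comes from the reformulation-linearization technique [10]. The decomposition in Proposition 2.1 is the easy inclusion in the formulation of Balas [2], and we verify it directly. Normalizing weights to sum to one is customary in lift-and-project [3], and Proposition 2.2 uses the familiar perturbation argument for extreme optimal solutions. The weight vectors it produces are counterparts of the basic solutions in [5, Proposition 2.5] and of the elementary vectors in [9, Section 22]. The final verification of the rules parallels [5, Corollary 2.6]. Our contribution is the direct route from the box to these vectors.

Section 2 states the procedure and the theorem. Section 2.1 contains the entire proof, and section 2.2 records some by-products. Section 3 concludes.

*Notation.* Bold letters are vectors, $\mathbf 1$ is the all-ones vector, $\mathbf e^j$ is the $j$th unit vector, and $\mathbf e^0=\mathbf 0$. We write $A_j$ for row $j$ of a matrix $A$, $\|\cdot\|$ for the Euclidean norm, and $c^+$ for $\max\{c,0\}$.

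## 2. Convexification procedure

Let $M=\{1,\dots,m\}$, $N=\{1,\dots,n\}$, $K=\{1,\dots,\kappa\}$, and $T=\{1,\dots,\tau\}$. Given $A^k\in\mathbb R^{m\times n}$ for $k\in K$, $E\in\mathbb R^{\tau\times n}$, and $\mathbf f\in\mathbb R^\tau$, define

$$\Xi=\{\mathbf x\in[0,1]^n\mid E\mathbf x\ge\mathbf f\},\qquad \Delta_m=\{\mathbf y\in\mathbb R^m_+\mid\mathbf 1^\top\mathbf y\le1\},\qquad \mathcal D=\Xi\times\Delta_m\times\mathbb R^\kappa,$$

$$\mathcal S=\{(\mathbf x;\mathbf y;\mathbf z)\in\mathcal D\mid \mathbf y^\top A^k\mathbf x=z_k\ \ \forall k\in K\}.$$

As in [5], we assume that $\Xi\ne\emptyset$. We put $M_0=M\cup\{0\}$ and use $y_0$ as an abbreviation for $1-\mathbf 1^\top\mathbf y$. A small instance shows why cancellations should be expected.

*Example 1.* Let $\Xi=\{\mathbf x\in[0,1]^2\mid x_1+x_2\ge1\}$, $y\in[0,1]$, and $z=(2x_1+x_2)y$. For $\gamma\ge0$, adding $\gamma y(x_1+x_2-1)\ge0$ to $z-(2x_1+x_2)y=0$ gives

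$$z+(\gamma-2)x_1y+(\gamma-1)x_2y-\gamma y\ge0.$$

Since $0\le x_iy\le y$, it follows that

$$z+\big[(\gamma-2)^++(\gamma-1)^+-\gamma\big]\,y\ge0.$$

The strongest of these inequalities is $z\ge y$, obtained for every $\gamma\in[1,2]$. The interior weights cancel nothing, whereas each of the two extreme ones cancels a bilinear term.

We now state the procedure of [5]. It aggregates the following functions, all of which are nonnegative on $\mathcal S$:

$$\pm(\mathbf y^\top A^k\mathbf x-z_k),\qquad k\in K,\tag{2.1a}$$

$$y_j(E_t\mathbf x-f_t),\qquad j\in M_0,\ t\in T,\tag{2.1b}$$

$$y_0x_i\quad\text{and}\quad y_0(1-x_i),\qquad i\in N.\tag{2.1c}$$

We list them as $g_r$, $r\in R$. A *block* consists of the two functions (2.1a) with the same $k$, the $m+1$ functions (2.1b) with the same $t$, or the two functions (2.1c) with the same $i$.

For $\mathbf w\in\mathbb R^R$, expand the aggregation as

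$$F_{\mathbf w}=\sum_{r\in R}w_rg_r=\sum_{i\in N}\sum_{j\in M}c_{ij}(\mathbf w)\,x_iy_j+a_{\mathbf w}(\mathbf x;\mathbf y;\mathbf z),$$

where $a_{\mathbf w}$ is an affine function. Both $c_{ij}(\mathbf w)$ and $a_{\mathbf w}$ depend linearly on $\mathbf w$. The relaxation step replaces $x_iy_j$ by $y_j$ if its coefficient is positive, and by $0$ otherwise. It produces the affine function

$$h_{\mathbf w}=\sum_{i\in N}\sum_{j\in M}c_{ij}(\mathbf w)^+\,y_j+a_{\mathbf w}(\mathbf x;\mathbf y;\mathbf z).\tag{2.2}$$

Note that $h_{\lambda\mathbf w}=\lambda h_{\mathbf w}$ for $\lambda>0$. Moreover, since $0\le x_iy_j\le y_j$ on $\mathcal D$,

$$h_{\mathbf w}\ge F_{\mathbf w}\quad\text{on }\mathcal D.\tag{2.3}$$

For $\mathbf w\ge\mathbf 0$, let $P(\mathbf w)=\{r\mid w_r>0\}$, and call $g_r$ *used* if $r\in P(\mathbf w)$. A term $x_iy_j$, with $(i,j)\in N\times M$, is *canceled* if some used function contains it with a nonzero coefficient, yet $c_{ij}(\mathbf w)=0$.

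The inequality $h_{\mathbf w}\ge0$, with $\mathbf w\ge\mathbf 0$, is an *EC&R inequality* if $\mathbf w$ obeys the following rules.

- **(a)** No block has all of its functions used.
- **(b)** Some function (2.1a) is used, and the used one with the lowest index $l\in K$ has weight 1. This function is the *base*, and its sign determines the *class* $l^\pm$.
- **(i)** At least $|P(\mathbf w)|-1$ terms are canceled.
- **(ii)** If $|P(\mathbf w)|\ge2$, the base contains a canceled term.
- **(iii)** Every used function (2.1c) contains a canceled term.

In [5], the used functions other than the base are recorded in an assignment $[L,\bar L\,|\,I_1,\dots,I_m,\bar I\,|\,J,\bar J]$. The sizes of these sets add up to $|P(\mathbf w)|-1$, rule (a) reads

$$L\cap\bar L=I_1\cap\dots\cap I_m\cap\bar I=J\cap\bar J=\emptyset,$$

and (i)–(iii) are the three cancellation requirements. Requirement (ii) is not imposed on the empty assignment there either; see [5, Table 1 and Corollary 2.6(ii)].

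One may also admit zero weights in an assignment, as [5] does, or count terms that never appear as canceled. This can only add inequalities $h_{\mathbf w}\ge0$ with $\mathbf w\ge\mathbf 0$. We show that all of those are valid, so our proof covers these readings as well.

*Example 1 (continued).* The weights $\gamma=1$ and $\gamma=2$ both derive $z\ge y$ as a class-$1^-$ EC&R inequality. The weight $\gamma=3/2$ gives the same inequality but violates (i) and (ii).

Our goal is the following result, which is Theorem 2.7 of [5].

**Theorem 2.3.** *The set $\operatorname{conv}(\mathcal S)$ consists exactly of the points of $\Xi\times\Delta_m\times\mathbb R^\kappa$ that satisfy every class-$l^\pm$ EC&R inequality, $l\in K$.*

### 2.1. Derivation of the convex hull description

We use the separating hyperplane theorem in the following form [9, Corollary 11.4.2]. If $X,Y\subseteq\mathbb R^d$ are disjoint nonempty closed convex sets and $X$ is compact, then some $\mathbf w$ satisfies $\max_{\mathbf a\in X}\mathbf w^\top\mathbf a<\inf_{\mathbf b\in Y}\mathbf w^\top\mathbf b$.

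Let $W=\{\mathbf w\in\mathbb R^R_+\mid\mathbf 1^\top\mathbf w=1\}$. We first ignore the rules and find some violated aggregation.

**Proposition 2.1.** *If $\mathbf p\in\mathcal D\setminus\operatorname{conv}(\mathcal S)$, then $h_{\mathbf w}(\mathbf p)<0$ for some $\mathbf w\in W$.*

*Proof.* Write $\mathbf p=(\bar{\mathbf x};\bar{\mathbf y};\bar{\mathbf z})$ and consider the box

$$B=\{U=(\mathbf u^1,\dots,\mathbf u^m)\in\mathbb R^{n\times m}\mid\mathbf 0\le\mathbf u^j\le\bar y_j\mathbf 1\ \ \forall j\in M\}.$$

Let $G_r(U)$ be obtained by expanding $g_r$, replacing each $x_iy_j$ by $u_i^j$, and evaluating the remaining affine part at $\mathbf p$. The map $G=(G_r)_{r\in R}$ is affine. The maximum of $cu$ over $0\le u\le\bar y_j$ is $c^+\bar y_j$, so

$$h_{\mathbf w}(\mathbf p)=\max_{U\in B}\mathbf w^\top G(U).\tag{2.4}$$

Suppose that $G(U)\ge\mathbf 0$ for some $U\in B$, and put $\mathbf u^0=\bar{\mathbf x}-\sum_{j\in M}\mathbf u^j$. By (2.1a)–(2.1c) and the definition of $B$,

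$$\bar z_k=\sum_{j\in M}A^k_j\mathbf u^j\quad(k\in K),\qquad E\mathbf u^j\ge\bar y_j\mathbf f,\quad\mathbf 0\le\mathbf u^j\le\bar y_j\mathbf 1\quad(j\in M_0).$$

Set $\mathbf x^j=\mathbf u^j/\bar y_j$ if $\bar y_j>0$, and $\mathbf x^j=\bar{\mathbf x}$ otherwise. In both cases $\mathbf x^j\in\Xi$ and $\mathbf u^j=\bar y_j\mathbf x^j$. Let $\mathbf s^j$ be the point of $\mathcal S$ with $(\mathbf x;\mathbf y)=(\mathbf x^j;\mathbf e^j)$. Then $\mathbf p=\sum_{j\in M_0}\bar y_j\mathbf s^j\in\operatorname{conv}(\mathcal S)$, a contradiction.

The compact convex set $G(B)$ therefore misses $\mathbb R^R_+$. By separation and (2.4), some $\mathbf w\ne\mathbf 0$ satisfies $h_{\mathbf w}(\mathbf p)<\inf_{\mathbf b\ge\mathbf 0}\mathbf w^\top\mathbf b$. The infimum is thus finite, so $\mathbf w\ge\mathbf 0$ and the infimum is $0$. Dividing $\mathbf w$ by $\mathbf 1^\top\mathbf w$ completes the proof. $\square$

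We next choose the weights as in Example 1. Call a nonzero vector $\mathbf w\ge\mathbf 0$ *rigid* if its real multiples are the only solutions $\mathbf v\in\mathbb R^R$ of

$$v_r=0\quad\text{for }r\notin P(\mathbf w),\qquad c_{ij}(\mathbf v)=0\quad\text{for each term }x_iy_j\text{ canceled by }\mathbf w.\tag{2.5}$$

**Proposition 2.2.** *For every $\mathbf p\in\mathcal D$, the minimum of $h_{\mathbf w}(\mathbf p)$ over $\mathbf w\in W$ is attained at a rigid vector.*

*Proof.* By continuity, the minimizers form a nonempty compact set. Let $\mathbf w$ be a minimizer of largest norm, and let $\mathbf v$ solve (2.5). Then $\mathbf d=\mathbf v-(\mathbf 1^\top\mathbf v)\mathbf w$ also solves (2.5), and $\mathbf 1^\top\mathbf d=0$. Hence $\mathbf w+\varepsilon\mathbf d\in W$ for small $|\varepsilon|$.

If $c_{ij}(\mathbf w)=0$, then $x_iy_j$ is either canceled or absent from all used functions, and in both cases $c_{ij}(\mathbf d)=0$. For small $|\varepsilon|$, each $c_{ij}(\mathbf w+\varepsilon\mathbf d)$ therefore has the same sign (positive, negative, or zero) as $c_{ij}(\mathbf w)$. By (2.2), $h_{\mathbf w+\varepsilon\mathbf d}(\mathbf p)$ is affine in $\varepsilon$ near $0$. It has a minimum at $0$, so it is constant near $0$.

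Thus both $\mathbf w\pm\varepsilon\mathbf d$ are minimizers for some $\varepsilon>0$. The average of their squared norms is $\|\mathbf w\|^2+\varepsilon^2\|\mathbf d\|^2$. The choice of $\mathbf w$ forces $\mathbf d=\mathbf 0$, so $\mathbf v$ is a multiple of $\mathbf w$. $\square$

It remains to read off the rules.

*Proof of Theorem 2.3.* For every $\mathbf w\ge\mathbf 0$, (2.3) gives $h_{\mathbf w}\ge F_{\mathbf w}\ge0$ on $\mathcal S$. Since $h_{\mathbf w}$ is affine and $\mathcal D$ is convex, $\operatorname{conv}(\mathcal S)$ satisfies all the stated constraints.

Conversely, let $\mathbf p\in\mathcal D\setminus\operatorname{conv}(\mathcal S)$. Propositions 2.1 and 2.2 give a rigid $\mathbf w$ with $h_{\mathbf w}(\mathbf p)<0$. Write $P=P(\mathbf w)$.

*Rule (a).* Let $\mathbf v$ be the indicator vector of a block. Then $F_{\mathbf v}$ equals $0$, $E_t\mathbf x-f_t$, or $y_0$. Hence all $c_{ij}(\mathbf v)$ vanish, and $h_{\mathbf v}(\mathbf p)=F_{\mathbf v}(\mathbf p)\ge0$. If the whole block were used, $\mathbf v$ would solve (2.5). It would then be a positive multiple of $\mathbf w$, contradicting $h_{\mathbf w}(\mathbf p)<0$.

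*Rule (b).* By (2.3), $F_{\mathbf w}(\mathbf p)<0$. The functions (2.1b) and (2.1c) are nonnegative on $\mathcal D$, so some function (2.1a) is used. Rescale $\mathbf w$ so that the base has weight 1. This preserves $P$, the canceled terms, rigidity, and the violation at $\mathbf p$.

*Rule (i).* System (2.5) amounts to one homogeneous equation per canceled term in $|P|$ unknowns. Its solution space has dimension one, so there are at least $|P|-1$ canceled terms.

*Rules (ii) and (iii).* If a used function $g_r$ contains no canceled term, then the unit vector with index $r$ solves (2.5), so $P=\{r\}$. By (b), $g_r$ is then the base and nothing else is used. This gives both rules.

Hence $h_{\mathbf w}\ge0$ is an EC&R inequality violated by $\mathbf p$. $\square$

### 2.2. Variations and properties

The proof works with points rather than facets, so it applies whether or not $\operatorname{conv}(\mathcal S)$ is full-dimensional. It also identifies a finite subfamily that suffices. The *cancellation graph* of $\mathbf w$ is the bipartite graph that joins each used function to the canceled terms it contains.

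**Corollary 2.4.** *Theorem 2.3 remains true if only the EC&R inequalities with rigid weight vectors are retained. There are finitely many of these, and each has a connected cancellation graph.*

*Proof.* The vector constructed in the proof of Theorem 2.3 is rigid. A rigid vector is determined up to scale by its used functions and canceled terms, and rule (b) fixes the scale. This proves the first two claims.

For the third, take a component of the graph. It contains a used function, since every canceled term is adjacent to one. Let $\mathbf v$ agree with $\mathbf w$ on the functions of this component and vanish elsewhere. A canceled term inside the component has $c_{ij}(\mathbf v)=c_{ij}(\mathbf w)=0$. A canceled term outside it occurs in none of the component's functions. Thus $\mathbf v$ is a nonzero solution of (2.5). By rigidity, the component contains all used functions, and hence all canceled terms. $\square$

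In particular, if a rigid vector uses at least two functions, each of them contains a canceled term. This is the analogue of condition (C2) in [6]. Connectivity arguments for network instances appear in [5, Proposition 4.6] and [6, Proposition 2].

The same proof also gives the variants in [5, Remarks 1 and 2].

*Remark 1.* Suppose that, for some indices $k$, the equation in $\mathcal S$ is replaced by $\mathbf y^\top A^k\mathbf x\ge z_k$. For these $k$, keep only the function (2.1a) with the plus sign, and do not regard it as a block. In Proposition 2.1 we now obtain $\bar z_k\le\sum_{j\in M}A_j^k\mathbf u^j$. Define the points $\mathbf s^j$ as before, and subtract the slack of this inequality from the coordinate $z_k$ of each. The rest of the proof is unchanged.

*Remark 2.* When $m=1$, the functions (2.1c) can be omitted if the relaxation step may use all four McCormick bounds. To see this, replace $B$ by the box

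$$\max\{0,\bar x_i+\bar y_1-1\}\le u_i^1\le\min\{\bar x_i,\bar y_1\},\qquad i\in N.$$

This box contains $\bar y_1\bar{\mathbf x}$ and already enforces $\mathbf 0\le\mathbf u^j\le\bar y_j\mathbf 1$ for $j=0,1$. For each $i$, fix an upper and a lower McCormick bound that are tightest at $\mathbf p$, as in the separation routine of [6, Remark 2]. Define $h_{\mathbf w}$ by using the upper bound for a positive coefficient and the lower bound otherwise. Then (2.3) and (2.4) still hold. Also, $h_{\mathbf w}(\mathbf p)$ is still continuous in $\mathbf w$, and linear while the signs of the coefficients $c_{i1}(\mathbf w)$ stay fixed. The argument of section 2.1 therefore applies.

## 3. Conclusion

We have proved the EC&R theorem of [5] with one separation argument and one choice of extremal weights. The simplex structure provides the convex combination in Proposition 2.1, and the relaxation step is the maximization (2.4). The cancellation rules follow because an extreme most violated aggregation has no freedom left other than its scale.
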